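# The least favourable technology for DEA efficiency scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a data envelopment analysis (DEA) score depends on the unit and on the technology. We ask which technologies give all units the same relative bias, and how large the bias can be. We consider one output, $p$ inputs, multiplicative inefficiency independent of the inputs, and log-inputs forming a homogeneous Poisson process. At every intensity, the Cobb–Douglas frontier $g_*(x)=(x_1\cdots x_p)^{1/(p+1)}$ has the largest long-range average bias among all concave frontiers. Its multiples are the only frontiers with constant bias at that level. Every lower positive level is also attained by frontiers that are not Cobb–Douglas. For $p\le2$, only multiples of $g_*$ are at least as biased as $g_*$ at every unit. For $p\ge3$, if log-inefficiency has a bounded density, some smooth frontier is strictly more biased at every unit. We also give versions of the extremal property for iid samples.

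KEYWORDS. Data envelopment analysis, efficiency scores, bias, Cobb–Douglas technology, least favourable frontier, recurrence.

## 1 Introduction

Let $g(x)$ be the largest output obtainable from an input vector $x$. DEA estimates $g$ from below, so production units look more efficient than they are. The size of this effect varies from one unit to another and from one technology to another. For which technologies is the relative bias the same at all units? And which technology is the worst for DEA?

Much is known about a fixed frontier. Kneip, Park and Simar (1998) gave the rate of convergence, and Gijbels, Mammen, Park and Simar (1999) gave the limit law for one input and one output. Jeong (2004) and Jeong and Park (2006) showed that in any dimension the limit law depends on a single constant $\kappa$, formed from the curvature of the frontier and the density at it. Jeong (2004) also observed that estimates of $\kappa$ are sensitive to smoothing parameters. Further asymptotic theory is in Kneip, Simar and Wilson (2008, 2015) and Park, Jeong and Simar (2010); Simar and Wilson (2026) is a recent survey. Worst-case results such as those of Korostelev, Simar and Tsybakov (1995) concern rates. The closest exact result that we know is Groemer's (1974): ellipsoids minimize the expected fraction of a convex body covered by the hull of a uniform sample. It concerns volume, and does not apply to efficiency ratios.

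This paper addresses both questions for one output and for inefficiency independent of the inputs. Theorems 1–3 use a design that favours no scale of any input, namely a homogeneous Poisson process of log-inputs. They hold at every intensity and assume no smoothness of the frontier.

- The Cobb–Douglas function $g_*$ maximizes the long-range average bias (Theorem 1).
- The possible positive levels of constant bias fill an interval, and the frontier is unique up to a factor exactly at its top (Theorem 2).
- Whether $g_*$ can be exceeded at every unit depends on the dimension. It cannot for $p\le2$, and it can for $p\ge3$ when log-inefficiency has a bounded density (Theorem 3).

For iid samples, Corollary 1 carries the first result over to wide log-uniform designs. Theorem 4 bounds the population mean of the relative $\kappa$ for smooth designs and frontiers, without any knowledge of the curvature. We do not treat several outputs, and we do not list all frontiers with constant bias.

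The proofs compare DEA with a random walk that moves from a unit to one of its peers. The role of recurrence is analogous to its role in Brown's (1971) account of the Stein effect. The translation argument in Section 3.2 goes back to Choquet and Deny (1960), and the construction there resembles the mixing of fronts in Hamel and Nadirashvili (2001). The Hessian bound in Section 3.3 uses a smoothing idea from online learning (Abernethy, Lee, Sinha and Tewari, 2014).

## 2 DEA Estimator and Its Bias

Let $\mathcal G$ be the class of concave functions from $(0,\infty)^p$ to $(0,\infty)$.

ASSUMPTION 1. The production set is $\Psi=\{(x,y)\mid 0\le y\le g(x)\}$ with $g\in\mathcal G$.

ASSUMPTION 2. $Y_i=U_i\,g(X_i)$, where the $U_i\in(0,1]$ are iid, independent of the inputs, and have $1$ in their support.

ASSUMPTION 3. The points $T_i=\log X_i$ form a Poisson process on $\mathbb R^p$ with constant intensity $\nu>0$.

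Logarithms and exponentials of vectors are taken coordinatewise. Assumption 2 is the homogeneity condition of Simar and Wilson (1998).

We adjoin a coordinate $x_0=1$ to each input vector, and $t_0=0$ to each $t\in\mathbb R^p$. Write $\max t$, $\min t$ and $\bar t$ for the maximum, minimum and mean of $t_0,\dots,t_p$, and put $\langle t\rangle=\max t-\min t$.

The function $G(z)=z_0\,g(z_1/z_0,\dots,z_p/z_0)$ is positive, concave and homogeneous of degree one. It is therefore superadditive and nondecreasing, so $u(t)=\log g(e^t)$ satisfies

$$\min t\le u(s+t)-u(s)\le\max t. \tag{2.1}$$

The elasticities $v_j=\partial_ju$ and $v_0=1-\sum_{j\ge1}v_j$ thus exist almost everywhere. They form a point $v$ of the probability simplex $\Delta\subset\mathbb R^{p+1}$.

The DEA frontier is

$$\hat g(x)=\sup\Big\{\sum_i\xi_iY_i\ \Big|\ \xi_i\ge0,\ \sum_i\xi_i=1,\ \sum_i\xi_iX_i\le x\Big\},$$

where finitely many $\xi_i$ are nonzero. We put $\hat g(x)=0$ if no weights are feasible. The true and estimated output scores are $\lambda=g(x)/y$ and $\hat\lambda=\hat g(x)/y$. Define the mean ratio and the relative bias at $x=e^s$ by

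$$r_g(s)=E(\hat\lambda/\lambda)=E\,\hat g(e^s)/g(e^s),\qquad b_g(s)=1-r_g(s).$$

Under Assumption 3 there are firms with $X_i\le\varepsilon x$ for every $\varepsilon>0$. Any feasible weights with sum below one can be multiplied by $1-\varepsilon$ and completed on such a firm. Hence we may take the supremum over

$$\Xi(x)=\Big\{\xi\ge0\ \Big|\ \sum_i\xi_iX_{ij}\le x_j,\ j=0,\dots,p\Big\}.$$

This is also the constant-returns program with $p+1$ inputs. Theorems 1–3 therefore apply to that estimator as well, when the log input ratios satisfy Assumption 3.

For a positive continuous $g$ bounded above by a member of $\mathcal G$, let

$$\mathcal Dg(x)=E\sup_{\xi\in\Xi(x)}\sum_i\xi_iU_i\,g(X_i).$$

The operator $\mathcal D$ preserves order, is positively homogeneous and subadditive, and takes values in $\mathcal G$. On $\mathcal G$ we have $\mathcal Dg\le g$, by superadditivity of $G$.

Call a measurable choice of $\xi\in\Xi(\mathbf 1)$ a *rule*. Associate with it the measure

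$$m(B)=E\sum_i\xi_iU_i\,I(T_i\in B),$$

and let $\mathcal M$ be the convex set of these measures. Since $\xi_i\le e^{-\max T_i}$, every $m\in\mathcal M$ has a density bounded by $\nu e^{-\max t}$. Nearly optimal rules exist, because rational weights suffice. Stationarity then gives

$$r_g(s)=\sup_{m\in\mathcal M}\int e^{u(s+t)-u(s)}\,m(dt). \tag{2.2}$$

Now let $g_k\to g$ locally uniformly in $\mathcal G$. By (2.2) and Fatou's lemma, $\liminf\mathcal Dg_k\ge\mathcal Dg$. For the reverse inequality write $|z|=\sum_jz_j$. A bounded concave function on an open simplex extends continuously to its closure (Rockafellar, 1970, Theorem 10.3). Given $\varepsilon>0$, we can therefore choose $\eta>0$ such that, for large $k$ and all $z$,

$$G_k(z)\le G_k(z+\eta|z|\mathbf 1)\le G(z+\eta|z|\mathbf 1)+\varepsilon|z|\le G(z)+2\varepsilon|z|.$$

Since $\sum_i\xi_i|X_i|\le|x|$, this gives $\mathcal Dg_k(x)\le\mathcal Dg(x)+2\varepsilon|x|$. We have proved the following.

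**Lemma 1** *Under Assumptions 1–3, formula (2.2) holds. If $g_k\to g$ locally uniformly in $\mathcal G$, then $\mathcal Dg_k\to\mathcal Dg$ pointwise.*

For $a\in\Delta$, let $g_a(x)=\prod_{j\ge1}x_j^{a_j}$. By (2.2) its bias is a constant $\beta(a)$, with

$$1-\beta(a)=\sup_{m\in\mathcal M}\int e^{a't}\,m(dt).$$

Thus $\beta$ is concave, and it is continuous by Lemma 1. Put

$$a_*=\frac{(1,\dots,1)}{p+1},\qquad g_*=g_{a_*},\qquad b_*=\beta(a_*),\qquad r_*=1-b_*.$$

We have $b_*>0$. Indeed, for $g_*$ the value $\hat g(\mathbf 1)$ is at most the supremum over $i$ of the ratio of the geometric to the arithmetic mean of $X_{i0},\dots,X_{ip}$. This ratio is below one when $T_i\ne0$ and tends to zero as $T_i\to\infty$.

## 3 Main Results

### 3.1 The least favourable technology

We first construct the distribution of the peers under $g_*$. Put

$$k(t)=e^{\bar t-\max t}\le e^{-\langle t\rangle/(p+1)},\qquad \tau_j=t_j-\bar t .$$

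A permutation $\sigma$ of $\{0,\dots,p\}$ acts on $\mathbb R^p$ by $(\sigma t)_j=t_{\sigma(j)}-t_{\sigma(0)}$. This map is linear, preserves Lebesgue measure, and permutes the $\tau_j$.

If $\xi$ is feasible at $\mathbf 1$ for the points $\sigma T_i$, then $\xi_i/X_{i\sigma(0)}$ is feasible for the points $T_i$, and

$$\frac{\xi_i}{X_{i\sigma(0)}}\,e^{\bar T_i}=\xi_i\,e^{\overline{\sigma T_i}}.$$

Hence the convex set of measures $\{e^{\bar t}m(dt)\mid m\in\mathcal M\}$ is invariant under all $\sigma$. The same calculation shows that $\beta$ is a symmetric function of $a_0,\dots,a_p$.

Choose measures in this set whose masses tend to $r_*$, and average each over the permutations. Their densities are bounded by the integrable function $\nu k$. A subsequence therefore converges weakly in $L^1$ to $r_*P$, where $P$ is a permutation-invariant probability with density at most $\nu k/r_*$.

The integrals $\int\tau_j\,dP$ are equal and sum to zero, so $P$ has mean zero. With $w(t)=u(t)-\bar t$, passage to the limit in (2.2) gives

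$$r_g(s)\ge r_*\int e^{w(s+t)-w(s)}\,P(dt). \tag{3.1}$$

The second moment of $P$ is controlled by the bias. Applying (3.1) to $g(x)=x_j$, $j=0,\dots,p$, gives $\int e^{\tau_j}dP\le1/r_*$. Let $S=\sum_j(\tau_j)_+^2$. Since $\sum_j\tau_j=0$, we have $\max_j\tau_j\le\sqrt S$ and $-\min_j\tau_j\le\sqrt{pS}$. Therefore

$$\langle t\rangle^2\le2(p+1)S\le4(p+1)\sum_j(e^{\tau_j}-1-\tau_j).$$

Integrating this inequality completes the proof of the next lemma.

**Lemma 2** *Under Assumptions 1–3 there is a probability $P$, not depending on $g$, with mean zero and density at most $\nu k/r_*$, such that (3.1) holds for every $g$ in the domain of $\mathcal D$. Moreover,*

$$r_*\int\langle t\rangle^2\,P(dt)\le4(p+1)^2\,b_*.$$

Let $Q\subset\mathbb R^p$ be a coordinate cube of side $L$. Let $u_Q(t)$ be the average of $u(s+t)$ over $s\in Q$, and let $a_Q\in\Delta$ be the average of $v$ over $Q$.

The derivative of $\theta\mapsto u_Q(\theta t)$ is the average of $v't$ over $Q+\theta t$. The values of $v't$ lie in an interval of length $\langle t\rangle$. The uniform laws on $Q$ and $Q+\theta t$ differ by at most $\theta p\langle t\rangle/L$ in total variation. Hence

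$$|u_Q(t)-u_Q(0)-a_Q't|\le\frac{p\langle t\rangle^2}{2L}. \tag{3.2}$$

Use $e^z\ge1+z$ in (3.1) and average over $s\in Q$. The linear terms vanish because $P$ has mean zero, and (3.2) leaves

$$L^{-p}\int_Qr_g\ \ge\ r_*-\frac{p\,r_*}{2L}\int\langle t\rangle^2\,dP.$$

Also, for $a\ne a_*$, inequality (3.1) and the strict Jensen inequality give

$$1-\beta(a)\ge r_*\int e^{(a-a_*)'t}\,dP>r_*.$$

Together with Lemma 2, these inequalities yield our first theorem.

**Theorem 1** *Under Assumptions 1–3, for every $g\in\mathcal G$ and every coordinate cube $Q$ of side $L$,*

$$L^{-p}\int_Qb_g(s)\,ds\ \le\ b_*\Big\{1+\frac{2p(p+1)^2}{L}\Big\}.$$

*The frontier $g_*$ has $b_{g_*}\equiv b_*$, and $\beta(a)<b_*$ for all $a\ne a_*$.*

The factor in braces depends neither on the intensity nor on the law of the inefficiency.

We next replace Assumption 3 by an iid sample of size $n$, with log-inputs uniform on $[0,L]^p$. Let $L\to\infty$ and $n/L^p\to\nu$. Denote by $B_n(g)$ the relative bias averaged over $s\in[0,L]^p$.

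Fix $R>0$, and use at $e^s$ only the firms with $\|T_i-s\|_\infty\le R$. This can only lower $\hat g$. For $s$ at distance more than $R$ from the boundary, these firms, recentred at $s$, converge in total variation to the Poisson process on $[-R,R]^p$. As the ratios lie in $[0,1]$, their means converge uniformly in $g$ and $s$.

Let $r^R(a)$ be the mean ratio of $g_a$ in this truncated Poisson model. The analogue of (2.2), Jensen's inequality and (3.2) show that the truncated mean ratio of any $g$, averaged over a cube of side $L'$, is at least

$$e^{-2pR^2/L'}\min_ar^R(a).$$

The continuous functions $r^R$ increase to $1-\beta$ as $R\to\infty$. By Dini's theorem their minima tend to $r_*$. Hence $\limsup_n\sup_gB_n(g)\le b_*$.

Conversely, take $g=g_*$ and rescale so that $s=0$. Feasible weights satisfy $\sum_i\xi_ie^{\max T_i}\le p+1$. The firms outside $[-R,R]^p$ therefore contribute at most $(p+1)e^{-R/(p+1)}$. The remaining weights belong to $\Xi(\mathbf 1)$, so the mean of their contribution is at most $r_*+o(1)$. Letting $R\to\infty$ gives $\liminf_nB_n(g_*)\ge b_*$.

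**Corollary 1** *Under Assumptions 1–2 and this log-uniform sampling scheme, both $\sup_{g\in\mathcal G}B_n(g)$ and $B_n(g_*)$ converge to $b_*$.*

### 3.2 Technologies with constant bias

A frontier has constant bias $\gamma$ precisely when

$$\mathcal Dg=(1-\gamma)\,g. \tag{3.3}$$

Fix $\gamma>0$. We begin with a maximum principle.

Suppose that $g_1\le g_2$ both solve (3.3) and agree at $x$. Using the same inputs and inefficiencies for both, we have $\hat g_1(x)=\hat g_2(x)$ almost surely. Since $\gamma>0$, there is $\delta\in(0,1)$ such that $\hat g_1(x)<(1-\delta)g_1(x)$ with positive probability.

Choose a neighbourhood $O$ of $x$ so small that a single firm with $X_i\in O$ and $U_i\ge1-\delta/4$ ensures $\hat g_1(x)\ge(1-\delta/2)g_1(x)$. If $g_1$ and $g_2$ differ somewhere in $O$, then $g_2\ge(1+\eta)g_1$ on some ball $B\subset O$, with $\eta>0$. Consider the following two independent events, each of positive probability:

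- the firms outside $B$ alone give a value below $(1-\delta)g_1(x)$;
- $B$ contains a firm with $U_i\ge1-\delta/4$.

On their intersection, weights that are optimal for $g_1$ up to $\varepsilon$ draw output at least $\delta g_1(x)/2-\varepsilon$ from $B$. Using these weights for $g_2$ gives $\hat g_2(x)\ge\hat g_1(x)+\eta\delta g_1(x)/2$, a contradiction. The set where $g_1=g_2$ is therefore open, and it is also closed.

**Lemma 3** *Under Assumptions 1–3, two ordered solutions of (3.3) with $\gamma>0$ that agree at one point agree everywhere.*

Now let $g$ solve (3.3). Fix $t\in\mathbb R^p$ and put

$$H=\sup_s\{u(s+t)-u(s)\},$$

which is finite by (2.1). Take a maximizing sequence $s_l$. By (2.1), the functions $u(s_l+\cdot)-u(s_l)$ converge locally uniformly along a subsequence. Their limit $\tilde u$ corresponds to a member of $\mathcal G$, which solves (3.3) by Lemma 1.

We have $\tilde u(s+t)\le\tilde u(s)+H$ for all $s$, with equality at $s=0$. Both sides correspond to solutions of (3.3). By Lemma 3, equality holds for all $s$.

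Apply (3.2) to $\tilde u$ on cubes with $L\to\infty$, and let $a$ be a limit point of the vectors $a_Q$. Then $a't=H$. For each $m\in\mathcal M$, formula (2.2) and Jensen's inequality give

$$1-\gamma\ge\int e^{\tilde u_Q(z)-\tilde u_Q(0)}\,m(dz).$$

Fatou's lemma and a supremum over $m$ now give $\beta(a)\ge\gamma$.

Thus the compact convex set $K_\gamma=\{a\in\Delta\mid\beta(a)\ge\gamma\}$ is nonempty, and

$$u(s+t)-u(s)\le\max_{a\in K_\gamma}a't\qquad\text{for all }s,t.$$

It follows that $v(s)\in K_\gamma$ wherever $u$ is differentiable. By Theorem 1, $K_\gamma$ is empty for $\gamma>b_*$ and equals $\{a_*\}$ for $\gamma=b_*$.

We turn to existence for $0<\gamma<b_*$. Suppose that $a_j=0$ for some $j\ge1$. The strip

$$\{t\mid t_j<0,\ -\varepsilon<t_l<0\text{ for }l\ne0,j\}$$

has infinite volume, so it contains firms with $U_i$ arbitrarily close to one. Hence $\beta(a)=0$. By symmetry, $\beta$ vanishes on the whole boundary of $\Delta$. By continuity, every segment from $a_*$ to the boundary contains a point with $\beta(a)=\gamma$.

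Let $g_1,\dots,g_N$ be positive multiples of Cobb–Douglas functions with bias $\gamma$. Monotonicity and subadditivity give

$$\mathcal D\big(\max_lg_l\big)\ge(1-\gamma)\max_lg_l,\qquad \mathcal D\Big(\sum_lg_l\Big)\le(1-\gamma)\sum_lg_l.$$

Starting from $\max_lg_l$, the iterates of $\mathcal D/(1-\gamma)$ therefore increase and stay below $\sum_lg_l$. After the first step they belong to $\mathcal G$, so they converge locally uniformly. Their limit solves (3.3) by Lemma 1.

Finally, a multiple of $g_a$ can dominate $g_{\tilde a}$ everywhere only if $a=\tilde a$. We have obtained the following description.

**Theorem 2** *Suppose that Assumptions 1–3 hold and $\gamma>0$.*

*(a) If $b_g\equiv\gamma$, then the elasticity vector of $g$ belongs to $K_\gamma$ wherever it exists. In particular $\gamma\le b_*$, and $\gamma=b_*$ holds only for multiples of $g_*$.*

*(b) If $\gamma<b_*$, then every segment from $a_*$ to the boundary of $\Delta$ contains a point with $\beta(a)=\gamma$. For any positive multiples $g_1,\dots,g_N$ of Cobb–Douglas functions with bias $\gamma$, there is $g\in\mathcal G$ with*

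$$b_g\equiv\gamma,\qquad \max_lg_l\le g\le\sum_lg_l.$$

*If their exponent vectors are not all equal, $g$ is not a multiple of a Cobb–Douglas function.*

### 3.3 Technologies that are worse at every unit

Theorem 1 leaves room for a frontier whose bias exceeds $b_*$ everywhere, provided that the excess averages to zero over large cubes.

Suppose first that $p\le2$ and $b_g\ge b_*$ everywhere. Let $S_l$ be a random walk with step law $P$. By (3.1), $e^{w(S_l)}$ is a positive supermartingale, so it converges almost surely.

In dimension at most two, a walk with centred, square-integrable steps returns infinitely often to every neighbourhood of every point of the closed group generated by its steps (Chung and Fuchs, 1951). Since $P$ has a density, this group is $\mathbb R^p$. The continuous function $w$ must therefore be constant.

For $p\ge3$ we need a converse to (3.1). Assume that $\log U_i$ has a bounded density $h$. For continuous $\psi$ with $|\psi|\le1$, put

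$$\Lambda(\psi)=E\sup_{\xi\in\Xi(\mathbf 1)}\sum_i\xi_iU_i\,e^{\bar T_i+\psi(T_i)}.$$

Condition on the inputs and retain finitely many firms. The function $\Phi(\ell)=\max_\xi\sum_i\xi_ie^{\ell_i}$ is convex. Its one-sided derivatives in $\ell_i$ lie between $0$ and $e^{\ell_i-\max T_i}$. Define the convex function

$$F(\delta)=E\,\Phi\big((\bar T_i+\log U_i+\delta_i)_i\big),$$

where the expectation is over the $U_i$.

If $\varphi$ is convex and nondecreasing on $\mathbb R$, then, since $h$ vanishes on $(0,\infty)$,

$$\frac{d^2}{d\theta^2}\int\varphi(\theta+z)h(z)\,dz=\int h(z-\theta)\,\varphi''(dz)\le\|h\|_\infty\,\varphi'(\theta+)$$

for almost every $\theta$. Applying this in each coordinate gives $\partial_{ii}F\le e^2\|h\|_\infty k(T_i)$ on $\{\|\delta\|_\infty<2\}$, in the sense of distributions.

A positive semidefinite matrix satisfies $|F_{il}|\le(F_{ii}F_{ll})^{1/2}$. After mollification we obtain, for $\|\delta\|_\infty\le1$,

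$$F(\delta)+F(-\delta)-2F(0)\le e^2\|h\|_\infty\Big(\sum_i|\delta_i|\,k(T_i)^{1/2}\Big)^2.$$

Set $\delta_i=\psi(T_i)$, let the retained set increase to all firms, and average over the inputs. The expectation of the squared sum is

$$\nu\int\psi^2k+\nu^2\Big(\int|\psi|k^{1/2}\Big)^2\le C\int\psi^2k^{1/2}.$$

By Lemma 2, $\Lambda(-\psi)\ge r_*(1-\int\psi\,dP)$. Since $\Lambda(0)=r_*$, the next lemma follows.

**Lemma 4** *Under Assumptions 2–3, if $\log U_i$ has a bounded density, there is a constant $C$ such that every continuous $\psi$ with $|\psi|\le1$ satisfies*

$$\Lambda(\psi)\le r_*+r_*\int\psi\,dP+C\int\psi^2k^{1/2}\,dt.$$

Let $\Gamma$ be the covariance matrix of $P$, which is nonsingular. Put $N(z)=1+|z|_2^2$ and $W=N^{-1/4}$. For $p\ge3$,

$$\operatorname{tr}\nabla^2W=-\frac p2N^{-5/4}+\frac54|z|_2^2N^{-9/4}\le-\frac14N^{-5/4}.$$

For $R\ge1$ define

$$w(s)=R^{-1}W(\Gamma^{-1/2}s/R),\qquad g(x)=g_*(x)\,e^{w(\log x)}.$$

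We first check that $g$ is concave. For any positive $C^2$ function $g$,

$$-\operatorname{diag}(x)\,\nabla^2g\,\operatorname{diag}(x)=g\,M,\qquad M=\operatorname{diag}(\nabla u)-\nabla u\,\nabla u'-\nabla^2u. \tag{3.4}$$

For $g_*$, the matrix $M$ equals the positive definite matrix

$$A=\frac{I}{p+1}-\frac{\mathbf 1\mathbf 1'}{(p+1)^2}.$$

For our $g$ we have $M=A+O(R^{-2})$ uniformly. Hence $g\in\mathcal G$ for large $R$.

Fix $s$, and write $N_s=N(\Gamma^{-1/2}s/R)$ and $\psi(t)=w(s+t)-w(s)$. Then $|\psi|\le1$ and $r_g(s)=\Lambda(\psi)$. The derivatives of $W$ of order $j\le3$ are $O(N^{-1/4-j/2})$, and $N(z+\tilde z)^{-1}\le2N(\tilde z)/N(z)$. Taylor's formula therefore gives

$$|\psi(t)|\le CR^{-2}N_s^{-3/4}(1+|t|_2)^3,$$

$$\big|\psi(t)-t'\nabla w(s)-\tfrac12t'\nabla^2w(s)\,t\big|\le CR^{-4}N_s^{-7/4}(1+|t|_2)^7,$$

with $C$ independent of $s$ and $R$. The function $k$ decays exponentially, and $P$ has mean zero and covariance $\Gamma$. Lemma 4 thus yields

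$$r_g(s)\le r_*-\frac{r_*}{8}R^{-3}N_s^{-5/4}+CR^{-4}N_s^{-3/2}.$$

For large $R$, the right side is below $r_*$ for all $s$ at once. This completes the proof of the following theorem.

**Theorem 3** *Suppose that Assumptions 1–3 hold.*

*(a) If $p\le2$ and $b_g(s)\ge b_*$ for all $s$, then $g$ is a multiple of $g_*$.*

*(b) If $p\ge3$ and $\log U_i$ has a bounded density, there is a smooth, strictly concave $g\in\mathcal G$ with $b_g(s)>b_*$ for all $s$.*

### 3.4 A bound for the constant $\kappa$

We return to iid samples under Assumptions 1–2. Let the log-inputs have a positive $C^1$ density $\pi$. Let $\log U_i$ have a density $h$ that is continuous on $(-\infty,0]$, with $h(0)>0$.

The output version of the result of Jeong (2004) and Jeong and Park (2006) is as follows. If $g$ is $C^2$ with negative definite Hessian at $x$, then $n^{2/(p+2)}\{g(x)-\hat g(x)\}$ converges in law to $\kappa Z$. Here the law of $Z$ depends only on $p$, and

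$$\kappa=\big\{\det(-\nabla^2g(x)/2)\big/f_0^2\big\}^{1/(p+2)},$$

where $f_0$ is the density of $(X_i,Y_i)$ at $(x,g(x))$.

In our model $f_0=\pi(s)h(0)/\{g(x)\prod_jx_j\}$ at $x=e^s$. By (3.4), the scale of the relative error is

$$\kappa_g(s):=\frac{\kappa}{g(x)}=\Big\{\frac{\det M(s)}{2^p\,\pi(s)^2h(0)^2}\Big\}^{1/(p+2)}. \tag{3.5}$$

We use (3.5) as the definition of $\kappa_g$ for all $C^2$ members of $\mathcal G$.

Put $\Sigma=I+\mathbf 1\mathbf 1'$, so that $A^{-1}=(p+1)\Sigma$. With $w=u-\bar t$ as before,

$$\operatorname{tr}\big\{\Sigma(\operatorname{diag}\nabla u-\nabla u\nabla u')\big\}=1-\sum_{j=0}^pv_j^2=\frac p{p+1}-\nabla w'\Sigma\nabla w.$$

The inequality between the arithmetic and geometric means, applied to the eigenvalues of $A^{-1}M$, gives

$$\Big(\frac{\det M}{\det A}\Big)^{1/p}\le1-\frac{p+1}{p}\big\{\nabla w'\Sigma\nabla w+\operatorname{tr}(\Sigma\nabla^2w)\big\}.$$

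Let $\omega$ be the probability density proportional to $\pi^{p/(p+2)}$. Assume that it exists and has a finite Fisher information matrix $J=\int\nabla\omega\nabla\omega'/\omega$.

Multiply the last inequality by $\omega$ and integrate by parts. This is justified by cutoffs, since $\nabla w$ is bounded and the left side is nonnegative. Completing the square, as in the usual proof of Hardy's inequality, we get

$$\int\omega\Big(\frac{\det M}{\det A}\Big)^{1/p}\le1+\frac{p+1}p\int\big(\nabla\omega'\Sigma\nabla w-\omega\,\nabla w'\Sigma\nabla w\big)\le1+\frac{p+1}{4p}\operatorname{tr}(\Sigma J).$$

By (3.5), the ratio $\int\kappa_g\pi\big/\int\kappa_{g_*}\pi$ equals $\int\omega\,(\det M/\det A)^{1/(p+2)}$. Jensen's inequality now gives our last theorem.

**Theorem 4** *Under the conditions of this subsection, every $C^2$ frontier $g\in\mathcal G$ satisfies*

$$\int\kappa_g\,\pi\ \le\ \Big\{1+\frac{p+1}{4p}\operatorname{tr}(\Sigma J)\Big\}^{p/(p+2)}\int\kappa_{g_*}\,\pi .$$

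This is a statement about the scale of the limit law. It makes no claim about convergence of moments.

## 4 Numerical Illustration

Suppose that the log-inputs are independent normal variables with standard deviation $\sigma$. Then $J=pI/\{(p+2)\sigma^2\}$, and the factor in Theorem 4 is

$$\Big\{1+\frac{p(p+1)}{2(p+2)\sigma^2}\Big\}^{p/(p+2)}.$$

TABLE 4.1 *Upper bound on the mean of $\kappa_g$ relative to that of $\kappa_{g_*}$, over all $C^2$ frontiers (rounded up)*

| | $\sigma=1$ | $\sigma=2$ | $\sigma=3$ |
|---|---|---|---|
| $p=1$ | 1.101 | 1.028 | 1.013 |
| $p=2$ | 1.323 | 1.090 | 1.041 |
| $p=3$ | 1.605 | 1.171 | 1.078 |

With two inputs and $\sigma=2$, no smooth concave frontier has a mean error scale more than 9% above that of $(x_1x_2)^{1/3}$.

For a Cobb–Douglas frontier, $\det M=a_0a_1\cdots a_p$. The single-output analogue of the test technology in Jeong (2004) is $x_1^{0.4}x_2^{0.4}$. Under any common design its ratio $\kappa_g/\kappa_{g_*}$ is $(27\times0.032)^{1/4}\approx0.964$, so this customary test case is close to the least favourable one.

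Where $\pi$ is constant, the first-order counterpart of (3.3) is the Monge–Ampère equation $\det M=\text{const}$. For $p=1$ it reads $-x^2g''=a(1-a)g$, and it is solved by $x^a$, $x^{1-a}$ and their positive combinations. These combinations are the first-order counterparts of the frontiers in Theorem 2(b).

Whether the frontiers of Theorem 2(b) and their limits exhaust the solutions of (3.3), and which technology is least favourable with several outputs, remain open.
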